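# A Square-Root Law for Randomly Perturbed Under-Relaxed Contraction Algorithms on Affinely Constrained Split Variational Inclusion Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Sitthithakerngkiet, Ahmad, Ali and Berinde proved strong convergence of viscosity contraction algorithms for split variational inclusions, using step lengths bounded away from zero. We determine how fast the step lengths of their basic iteration may vanish. With viscosity weights $n^{-a}$, $0<a\le1$, and step lengths $n^{-b}$, strong convergence on all problems is guaranteed exactly when $b<a$. Now let the first inclusion be an affine constraint, given by a hyperplane or by a closed affine subspace containing the range of the viscosity mapping. Perturb the relaxation parameter $\rho$ at random, with amplitude any negative power of $n$. The threshold remains $b<a$ for $1<\rho<2$. For $0<\rho<1$, almost sure strong convergence is guaranteed exactly when $b<2a$. Similarly, with an affine constraint, no viscosity, a small constant step $s$ and perturbations polynomially small in $s$, the worst-case expected sum of squared residuals has exact order $s^{-1}$ for $1<\rho<2$ and $s^{-1/2}$ for $0<\rho<1$. The second operator may be any maximal monotone operator, and the constants are dimension-free. The gain comes from a chaotic map inside the contraction step. It also accelerates randomly perturbed under-relaxed steepest descent on quadratics with a dominant eigenvalue.

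**MSC:** 47J25; 47H05; 65K15; 37E05

**Keywords:** Boole transformation, Contraction algorithms, Lower bounds, Split variational inclusion problem, Under-relaxation, Viscosity iteration

## 1. INTRODUCTION

Let $B:\mathcal H_1\to\mathcal H_2$ be a bounded linear operator between real Hilbert spaces, and let $F_i$ be maximal monotone on $\mathcal H_i$. The split variational inclusion problem (SVIP) is:
$$\text{find } t\in\mathcal H_1\text{ such that }0\in F_1(t)\text{ and }0\in F_2(Bt).\tag{1.1}$$
Its solution set is denoted by $\Omega$. When both operators are normal cones, it is the split feasibility problem [5]. We call (1.1) *affinely constrained* if $F_1$ is the normal cone $N_V$ of a closed affine subspace $V$.

Fix $\zeta>0$ and write
$$J_i=(I+\zeta F_i)^{-1},\qquad A=B^*(I-J_2)B,\qquad r(t)=\|(I-J_2)Bt\|.$$
Byrne et al. [4] solved (1.1) by iterating $t\mapsto J_1(t-sAt)$. Contraction methods in the style of He [9] use $h_n=J_1(t_n-s_nAt_n)$ only as a predictor. They then form a direction and a coefficient, here
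$$d_n=t_n-h_n-s_n(At_n-Ah_n),\qquad \theta_n=\frac{\langle t_n-h_n,d_n\rangle+s_nr(h_n)^2}{\|d_n\|^2}.\tag{1.2}$$
For split feasibility, this coefficient appears in Dong et al. [8]. The relation of contraction coefficients to Polyak's step is discussed in [17].

Sitthithakerngkiet et al. [15] combined (1.2) with viscosity, alternating inertia and a three-term conjugate gradient-like direction. The extrapolated points of their Algorithms 3 and 5 satisfy
$$t_{n+1}=t_n+\alpha_n(f(t_n)-t_n)-\rho_n\theta_nd_n+e_n.\tag{1.3}$$
Here $f$ is a contraction, and $s_n=\tau\lambda_n$, $\rho_n=\sigma\mu_n$ in their notation. The vector $e_n=o(\alpha_n)$ collects the inertial and conjugate gradient-like terms. They prove strong convergence to the point $z=P_\Omega f(z)$.

**Remark 1.1.** Two features of [15] prompt this work.

(i) The proofs rely on $\inf s_n>0$. The step lengths can never increase, and Example 5.3 of [15] runs with $s_n<10^{-9}$. So it matters what a very small step costs.

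(ii) Relaxation is credited with improving the numerical performance, and the experiments use $\rho_n\approx0.8$. As $\alpha_n\to0$, however, the descent estimate sees only $\rho(2-\rho)$, which does not distinguish $\rho$ from $2-\rho$.

Sharp conditions for other viscosity iterations with vanishing parameters were obtained in [18]. They compare $\alpha_n$ with the first or second power of the small parameter. For steepest descent, it has long been observed numerically that relaxation can replace the slow zigzag described by Akaike [1] with faster, chaotic behaviour [7, 13, 14]. Square-root acceleration has been proved for gradient steps drawn from an inverse arcsine distribution fitted to the spectrum [2, 10]. We know of no earlier proof that an essentially constant under-relaxation improves the order of complexity of (1.3) or of steepest descent.

We show that the two features in Remark 1.1 are linked. Let $\alpha_n=n^{-a}$ and $s_n=n^{-b}$, where $0<a\le1$ and $b>0$, and start at a sufficiently large index.

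1. For general problems, strong convergence is guaranteed exactly when $b<a$. For $1<\rho<2$, this cannot be improved even under an affine constraint (Theorems 3.4 and 5.4).
2. Suppose that the constraint is affine, with $V$ a hyperplane or $f(\mathcal H_1)\subset V$, and that $e_n=0$. Let $\rho_n$ be a polynomially small random perturbation of $\rho\in(0,1)$. Then almost sure strong convergence is guaranteed exactly when $b<2a$ (Theorems 3.10 and 5.4).
3. Take instead $\alpha_n=0$, $e_n=0$ and a small constant step $s$, with perturbations polynomially small in $s$. Over affinely constrained problems, the worst-case expected sum of squared residuals has order $s^{-1/2}$ for $\rho<1$ and $s^{-1}$ for $\rho>1$ (Lemma 3.2 and Theorems 3.9, 5.1 and 5.2).

The sufficiency in the first statement is a routine extension of [15]. The main work lies in the other two. The rescaled distance to $V$ approximately follows an expanding map. A fraction of order $\sqrt s$ of the iterates therefore land very close to $V$, where $\theta_n$ is large enough to compensate for the small step.

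## 2. PRELIMINARIES

Replacing $B$, $F_2$, $s_n$ by $B/\beta$, $\beta^{-1}F_2(\beta\,\cdot)$, $\beta^2s_n$ leaves (1.2) unchanged. We therefore normalize $\|B\|\le1$.

The maps $J_i$ and $I-J_i$ are firmly nonexpansive [3]. Hence $A$ and $r$ are $1$-Lipschitz, and
$$\|At\|\le r(t),\qquad\langle At,t-z\rangle\ge r(t)^2\quad(z\in\Omega).\tag{2.1}$$
We do not assume that $A$ is a gradient. Accuracy is measured by the residual
$$E(t)=\|t-J_1t\|+r(J_1t),$$
which does not depend on the step length. The demiclosedness principle [3], applied to $J_1$ and $J_2$, gives the following.

**Lemma 2.1.** *If $x_n\rightharpoonup x$ and $E(x_n)\to0$, then $x\in\Omega$.*

For $\xi>0$ put
$$T(\xi)=(1-\rho)\xi-\rho/\xi.$$
For $0<\rho<1$ this is a generalized Boole transformation; see [16]. In that case define $S(\varphi)=\arctan|T(\tan\varphi)|$ on $[0,\pi/2]$, with $S(0)=S(\pi/2)=\pi/2$. The map $S$ decreases to a single zero $\varphi^\circ$ and then increases. Expanding gives
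$$1+T(\xi)^2=(1+\xi^2)\big((1-\rho)^2+\rho^2\xi^{-2}\big)\asymp(\xi+\xi^{-1})^2.\tag{2.2}$$
Thus, for $\xi=\tan\varphi$, the absolute slope of $S$ is
$$G(\varphi):=\frac{T'(\xi)(1+\xi^2)}{1+T(\xi)^2}=\frac{(1-\rho)\sin^2\varphi+\rho\cos^2\varphi}{(1-\rho)^2\sin^2\varphi+\rho^2\cos^2\varphi}\ge\lambda:=\frac1{\max\{\rho,1-\rho\}}>1.\tag{2.3}$$
In particular, $S$ and $\ln G$ are Lipschitz. We also use that a locally Lipschitz curve in a Hilbert space is differentiable almost everywhere.

## 3. THE ALGORITHM AND ITS CONVERGENCE RESULTS

**Assumption 3.1.**

(B1) $\Omega\ne\emptyset$, $\|B\|\le1$, and $f:\mathcal H_1\to\mathcal H_1$ is a contraction with constant $c_f<1$.

(B2) $0<s_n\le\frac12$, $0\le\alpha_n\le\frac12$, and $\rho_n/(1-\alpha_n)$ stays in a fixed compact subset of $(0,2)$.

**Algorithm 1**

**Initialization:** Choose $t_1\in\mathcal H_1$ and set $n=1$.

**Step 1.** Compute $h_n=J_1(t_n-s_nAt_n)$.

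**Step 2.** Compute $d_n$ and $\theta_n$ by (1.2), with $\theta_n=0$ if $d_n=0$.

**Step 3.** Compute $t_{n+1}$ by (1.3), increase $n$ by one and return to Step 1.

Throughout, $p_n=t_n-h_n$ and $D_n=\theta_n^2\|d_n\|^2$.

### 3.1. General problems

The first part of the next lemma is the descent estimate of [15].

**Lemma 3.2.** *Let Assumption 3.1 hold and let $z\in\Omega$.*

(i) *For $\sigma>0$, $\ \|t_n-\sigma\theta_nd_n-z\|^2\le\|t_n-z\|^2-\sigma(2-\sigma)D_n$.*

(ii) *If $p_n=0$, then $E(t_n)=0$. Otherwise*
$$\sqrt{D_n}\ge\max\Big\{\frac{\|p_n\|}3,\ \frac{s_nE(t_n)^2}{12\|p_n\|}\Big\}.$$
*In both cases $D_n\ge s_nE(t_n)^2/36$.*

(iii) *If $\|e_n\|\le C_0\alpha_n$ for all $n$, then $\|t_n-z\|\le\max\{\|t_1-z\|,(\|f(z)-z\|+C_0)/(1-c_f)\}$.*

*Proof.* We drop the index. Since $\|d-p\|\le\|p\|/2$, we have $\langle p,d\rangle\ge\|p\|^2/2$, $\|d\|\le3\|p\|/2$ and $\theta\ge0$. Monotonicity of $F_1$ and (2.1) give
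$$\langle d,h-z\rangle=\langle t-sAt-h,h-z\rangle+s\langle Ah,h-z\rangle\ge sr(h)^2.\tag{3.1}$$
Hence $\langle d,t-z\rangle\ge\theta\|d\|^2$, which proves (i).

Next, $\|h-J_1t\|\le sr(t)\le(\|p\|+r(h))/2$, so $E(t)\le2(\|p\|+r(h))$. If $p=0$, then (3.1) gives $r(h)=0$. Otherwise
$$\sqrt D\ge\frac{\|p\|^2+2sr(h)^2}{3\|p\|},\qquad\|p\|^2+2sr(h)^2\ge\frac{sE(t)^2}4.$$
This proves (ii).

Finally, $t_{n+1}=\alpha_nf(t_n)+(1-\alpha_n)\bar t_n+e_n$, where $\bar t_n=t_n-\rho_n\theta_nd_n/(1-\alpha_n)$. By (i),
$$\|t_{n+1}-z\|\le(1-\alpha_n(1-c_f))\|t_n-z\|+\alpha_n(\|f(z)-z\|+C_0),$$
and (iii) follows by induction. ∎

In particular, if $\alpha_n=0$, $e_n=0$ and $s_n=s$, then
$$\sum_nD_n\le C\operatorname{dist}(t_1,\Omega)^2,\qquad\sum_nE(t_n)^2\le\frac Cs\operatorname{dist}(t_1,\Omega)^2,\tag{3.2}$$
where $C$ depends only on the compact set in (B2).

The following criterion allows progress to be made only occasionally.

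**Lemma 3.3.** *Let Assumption 3.1 hold, with $0<\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\|e_n\|=o(\alpha_n)$. Suppose that, for all $\varepsilon,\Lambda>0$, every sufficiently large $n$ with $E(t_n)\ge\varepsilon$ admits $n'>n$ such that*
$$\sum_{j=n}^{n'-1}\alpha_j\le\frac1\Lambda,\qquad\sum_{j=n}^{n'-1}D_j\ge\Lambda\sum_{j=n}^{n'-1}\alpha_j.\tag{3.3}$$
*Then $t_n\to z=P_\Omega f(z)$.*

*Proof.* The iterates are bounded. Put $a_n=\|t_n-z\|^2$. Then
$$a_{n+1}=\|\bar t_n-z\|^2+2\alpha_n\langle f(t_n)-\bar t_n,\bar t_n-z\rangle+o(\alpha_n).$$
Replacing $\bar t_n$ by $t_n$ in the inner product costs $O(\alpha_n\sqrt{D_n})$. By Young's inequality and Lemma 3.2(i), there is $c_1>0$ with
$$a_{n+1}\le a_n-c_1D_n-2\alpha_n\big[(1-c_f)a_n-\langle f(z)-z,t_n-z\rangle\big]+o(\alpha_n).\tag{3.4}$$
In particular, $a_{n+1}\le a_n-c_1D_n+C_1\alpha_n$ for some $C_1>0$.

Fix $\eta>0$. We have $\langle f(z)-z,x-z\rangle\le0$ for $x\in\Omega$. By Lemma 2.1 and weak compactness, there is $\varepsilon>0$ such that $E(t_n)<\varepsilon$ implies $\langle f(z)-z,t_n-z\rangle\le(1-c_f)\eta/2$. Take $\Lambda\ge\max\{(C_1+1)/c_1,C_1/\eta\}$.

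Divide a sufficiently late tail of the iteration into segments: a single step when $E(t_n)<\varepsilon$, and the steps $n,\dots,n'-1$ otherwise. Within a segment, $a_j$ exceeds its initial value by at most $\eta$. If that value is at least $\eta$, then (3.3) or (3.4) shows that the segment lowers it by at least $\min\{1,(1-c_f)\eta/2\}\sum\alpha_j$.

Since $\sum\alpha_n=\infty$, some segment starts below $\eta$. All later segments then start below $2\eta$. Hence $\limsup a_n\le3\eta$. ∎

**Theorem 3.4.** *Let Assumption 3.1 hold, with $\alpha_n>0$, $\sum\alpha_n=\infty$, $\|e_n\|=o(\alpha_n)$ and $\alpha_n/s_n\to0$. Then $t_n\to z=P_\Omega f(z)$.*

*Proof.* By Lemma 3.2(ii), condition (3.3) holds with $n'=n+1$. ∎

### 3.2. Affinely constrained problems

**Assumption 3.5.**

(B3) $F_1=N_V$ for a closed affine subspace $V$. Unless all $\alpha_n$ vanish, either $V$ is a hyperplane or $f(\mathcal H_1)\subset V$.

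(B4) $e_n=0$ and $\rho_n=\rho+\varsigma_n\omega_n$, where $\rho\in(0,2)$ and the $\omega_n$ are independent and uniform on $[0,1]$. The starting point and the sequences $\alpha_n,s_n,\varsigma_n$ are deterministic.

One can always arrange $f(\mathcal H_1)\subset V$ by replacing $f$ with $P_Vf$. This keeps the selected solution, because $P_\Omega P_V=P_\Omega$.

After a translation, $V$ is linear. Write $P=P_V=J_1$. By Lemma 3.2(iii), there is a deterministic bound $M$ for $\|f(t_n)-t_n\|$.

Fix $K\ge1$ and a reference step $s$. From now on $c$, $C$ and the constants in $O(\cdot)$ depend only on $\rho$, and $s$ is below a threshold depending only on $\rho$ and $K$. Put
$$k=\lceil\ln^2s\rceil,\qquad\delta=k^{-3}.$$
To a point $t$ we attach
$$x=Pt,\quad y=t-Pt,\quad R=r(x),\quad\xi=\frac{\|y\|}{\sqrt s\,R},\quad\varphi=\arctan\xi,\quad\Theta=1+\xi^{-2}.$$
Thus $E(t)=\|y\|+R$. We call $t$ *idle* if $sR/\delta<\|y\|\le R$, that is, if $R>0$ and $\sqrt s/\delta<\xi\le1/\sqrt s$. We consider steps satisfying
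$$|s_n/s-1|\le\delta,\qquad s^K\le\varsigma_n\le\delta,\qquad\alpha_n(1+M/R)\le\delta\sqrt s.\tag{3.5}$$

For $t=t_n$ we have $p_n=y+s_nPAt$, so $\|y\|\le\|p_n\|\le\|y\|+s_nE(t)$. Under the first condition in (3.5), Lemma 3.2(ii) therefore gives
$$D_n\ge c\Lambda^{-2}E(t_n)^2\ \text{ if }\xi\le\Lambda\sqrt s,\ \Lambda\ge1;\qquad D_n\ge c\delta^2E(t_n)^2\ \text{ if }t_n\text{ is not idle}.\tag{3.6}$$
We next describe an idle step. The subscript $+$ refers to the next iterate.

**Lemma 3.6.** *Let Assumptions 3.1 and 3.5 hold, let $t=t_n$ be idle, and assume (3.5).*

(i) *We have $y_+=my+u$, with $m$ real and*
$$m=T(\xi)/\xi+O(\delta\Theta),\qquad u=O(s\Theta R).$$
*Moreover $\|x_+-x\|\le M\alpha_n+Cs\Theta R$, $\ D_n\ge cs\Theta R^2$, $\ R_+=(1+O(\delta))R$, and*
$$\xi_+=(1+O(\delta))|m|\xi+O(\sqrt s\,\Theta)=|T(\xi)|+O\big(\delta(\xi+\xi^{-1})\big).\tag{3.7}$$

(ii) *If $\rho<1$, then $\xi_+\le1/\sqrt s$, $\ \varphi_+=S(\varphi)+O(\delta)$, and $1+\xi_+^2=(1+O(\delta))(1+T(\xi)^2)$. If $t_+$ is also idle, then $m\ne0$ and*
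$$y_+/\|y_+\|=\operatorname{sign}(m)\,y/\|y\|+O(\delta).\tag{3.8}$$

*Proof.* We have $\|At\|\le2R$ and $h=x-s_nPAt$. Hence
$$p=y+O(sR),\quad d=y+O(sR),\quad Pd=s_nPAh=O(sR),\quad r(h)=(1+O(s))R.$$
Since $sR\le\delta\|y\|$, it follows that
$$\theta=X+Y\frac{sr(h)^2}{\|y\|^2}=(1+O(\delta))\Theta,\qquad X=\frac{\langle p,d\rangle}{\|d\|^2},\quad Y=\frac{s_n\|y\|^2}{s\|d\|^2}.\tag{3.9}$$
By (B3), $(I-P)(f(t)-t)$ is parallel to $y$. We can therefore take
$$m=1-\rho_n\theta+\alpha_n\frac{\langle f(t)-t,y\rangle}{\|y\|^2},\qquad u=-\rho_n\theta\big((I-P)d-y\big).\tag{3.10}$$
The last term of $m$ has modulus at most $\delta/\xi\le\delta\Theta$. Also $x_+-x=\alpha_nP(f(t)-t)-\rho_n\theta Pd$, and $D_n\ge c\Theta^2\xi^2sR^2\ge cs\Theta R^2$. The rest of (i) follows from $s\Theta\le s+\delta^2$ and $\sqrt s\,\Theta\le\delta(\xi+\xi^{-1})$.

Let $\rho<1$. By (3.7), $\xi_+\le(1-\rho+C\delta)/\sqrt s$. The next two assertions follow from (2.2) and (3.7).

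For (3.8), it suffices to show that $\|u\|/\|y_+\|\le C\sqrt s\,\Theta/\xi_+$ is $O(\delta)$. If $\xi\ge\frac12\tan\varphi^\circ$, then $\Theta\le C$ and $\sqrt s/\xi_+\le\delta$. Otherwise $\xi_+\ge c/\xi$ and $\Theta\le C\xi^{-2}$, so the ratio is at most $C\sqrt s/\xi\le C\delta$. ∎

We also need derivatives along a locally Lipschitz curve $\omega\mapsto t(\omega)$ of idle iterates. A dot denotes $d/d\omega$. Put
$$\ell=\frac{\langle\dot y,y\rangle}{\|y\|^2},\qquad\kappa=\frac1{|\ell|}\Big(\frac{\|\dot y-\ell y\|}{\|y\|}+\frac{\|\dot x\|}R\Big),\qquad v=\frac{|\ell|}{\xi+\xi^{-1}}.$$
Thus $\kappa$ measures how far the curve is from a pure rescaling of $y$. Since $|\dot R|\le\|\dot x\|$,
$$\dot\varphi=\operatorname{sign}(\ell)\,(1+O(\kappa))\,v.\tag{3.11}$$

**Lemma 3.7.** *In the setting of Lemma 3.6, let $\rho<1$ and let the parameters of the step be independent of $\omega$. At almost every $\omega$ with $\ell\ne0$ and $\kappa\le\sqrt\delta$, we have $|\dot m|\le C\Theta|\ell|$. If $t_+$ is also idle, then*
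$$\operatorname{sign}\ell_+=\operatorname{sign}(m\ell),\qquad\kappa_+\le\kappa+C\delta,\qquad v_+=(1+O(\sqrt\delta))\,G(\varphi)\,v.$$

*Proof.* We have $\|\dot t\|\le3R|\ell|$. The Lipschitz properties of $A$ and $r$ show that $\dot p-\dot y$ and $\dot d-\dot y$ are $O(sR|\ell|)$, and that the derivative of $r(h)$ is $O(\sqrt\delta R|\ell|)$. Hence $\dot X,\dot Y=O(\delta|\ell|)$ in (3.9), and
$$\dot\theta=-2\xi^{-2}\ell+O(\sqrt\delta\,\Theta|\ell|).$$
The last term of $m$ in (3.10) has derivative $O(\alpha_n(R+M)|\ell|/\|y\|)=O(\delta\Theta|\ell|)$. Therefore
$$\dot m=2\rho\xi^{-2}\ell+O(\sqrt\delta\,\Theta|\ell|),\quad\dot u=O(\delta\Theta\|y\||\ell|),\quad\dot x_+=\dot x+O(\delta R|\ell|).$$

Because $\rho<1$, we have $T'(\xi)=1-\rho+\rho\xi^{-2}\asymp\Theta$ and $|m|\le(1+C\delta)T'(\xi)$. Moreover
$$\dot y_+=(m\ell+\dot m)y+m(\dot y-\ell y)+\dot u,\qquad m\ell+\dot m=(1+O(\sqrt\delta))T'(\xi)\ell.$$
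Take components along and across $y_+$, using (3.8). This gives
$$\ell_+=\operatorname{sign}(m)(1+O(\sqrt\delta))\,T'(\xi)\frac{\|y\|}{\|y_+\|}\,\ell,\tag{3.12}$$
$$\|\dot y_+-\ell_+y_+\|\le T'(\xi)\big(\|\dot y-\ell y\|+C\delta\|y\||\ell|\big).$$
Since $\|y_+\|\le(1+C\delta)T'(\xi)\|y\|$, we also get $|\ell_+|\ge(1-C\sqrt\delta)|\ell|$. Thus
$$\kappa_+\le(1+C\sqrt\delta)(\kappa+C\delta)\le\kappa+C'\delta.$$
The formula for $v_+$ follows from (3.12), Lemma 3.6 and (2.3). ∎

The next lemma is the main estimate. Its second step adapts the growth lemma technique of hyperbolic dynamics; see [6].

**Lemma 3.8.** *Let Assumptions 3.1 and 3.5 hold with $\rho<1$. Condition on an idle iterate and relabel it $t_0$. Suppose that (3.5) holds with $R=R_0/2$ for $0\le n\le2k$. Let $\tau$ be the first $j\ge1$ for which $t_j$ is not idle. Then*
$$R_0/2\le R_j\le2R_0,\qquad\xi_j\le1/\sqrt s\qquad(j\le\min\{\tau,2k\}),\tag{3.13}$$
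*and*
$$\mathbb P(\tau\le2k)\ge ck\sqrt s,\qquad\mathbb E\big[D_\tau\mathbf 1_{\{\tau\le2k\}}\big]\ge ck\sqrt s\,R_0^2.$$

*Proof.* Lemma 3.6 gives (3.13), because $k\delta\to0$. So, up to time $2k$, idleness can end only through $\xi_j\le\sqrt s/\delta$.

Fix $\omega_1,\dots,\omega_{2k}$ and regard the iterates as functions of $\omega=\omega_0$. The sets $U_j=\{\omega:\tau>j\}$ are relatively open in $U_0=[0,1]$, and $t_{j+1}$ is locally Lipschitz on $U_j$. We write $|\cdot|$ for the measure of a set.

*Step 1: expansion and distortion.* We have $\dot t_1=-\varsigma_0\theta_0d_0$. On $U_1$, Lemma 3.6 gives
$$\ell_1=-\operatorname{sign}(m)(1+O(\delta))\,\varsigma_0\Theta_0\|y_0\|/\|y_1\|,\qquad|\ell_1|\ge c\varsigma_0,\qquad\|\dot x_1\|\le C\varsigma_0\delta R_0.$$
Together with (3.8), this yields $\kappa_1\le C\delta$ and $v_1=(1+O(\delta))v_*$, where
$$v_*=\frac{\varsigma_0(\xi_0+\xi_0^{-1})}{1+T(\xi_0)^2}\ge cs^{K+1/2}$$
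does not depend on $\omega$.

By Lemma 3.7 and induction, $\kappa_j\le Cj\delta\le\sqrt\delta$ on $U_j$ for $j\le2k$. The sign of $\ell_j$ is constant on each component of $U_j$, since the multipliers $m$ are continuous and nonzero there. So $\varphi_j$ is strictly monotone on each component. Put
$$\Pi_j=v_*\prod_{i=1}^{j-1}G(\varphi_i).$$
Since $k\sqrt\delta\to0$, Lemma 3.7 and (3.11) give
$$\lambda^{-1/4}\Pi_j\le|\dot\varphi_j|\le\lambda^{1/4}\Pi_j\quad\text{a.e. on }U_j.\tag{3.14}$$

Let $\Delta$ be a component of $U_j$ and put $\Pi(\Delta)=\inf_\Delta\Pi_j$. Monotonicity and (3.14) imply $|\varphi_i(\Delta)|\le C\lambda^{i-j}$ for $i\le j$. As $\ln G$ is Lipschitz,
$$\sup_\Delta\Pi_j\le C\,\Pi(\Delta),\qquad|\varphi_j(\Delta)|\asymp\Pi(\Delta)|\Delta|.\tag{3.15}$$

*Step 2: components with short images have small total measure.* Let $Z_j=\sum_\Delta1/\Pi(\Delta)$, summed over the components of $U_j$.

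A component of $U_{j+1}$ cannot have $\xi_{j+1}=\sqrt s/\delta$ at both ends, by strict monotonicity. It therefore reaches an end of the component of $U_j$ containing it. So each component splits into at most two at each step. In particular, $Z_{j+1}\le2Z_j$ and $Z_1\le2/v_*$.

Choose $n_0$ with $\lambda^{n_0}\ge4$. Suppose that $|\varphi_j(\Delta)|\le\varepsilon_0$, and pick $\psi\in\varphi_j(\Delta)$. By Lemma 3.6(ii),
$$|\varphi_{j+i}-S^i(\psi)|\le C(\varepsilon_0+\delta)\quad\text{on }\Delta\cap U_{j+i-1},\qquad1\le i\le n_0.$$
If some points of $\Delta$ are removed at time $j+i$, then $S^i(\psi)\le C(\varepsilon_0+\delta)$. Since $S(0)=S(\pi/2)=\pi/2$, the later angles up to time $j+n_0$ are within $C(\varepsilon_0+\delta)$ of $\pi/2$. For a small constant $\varepsilon_0$, no further removal can then occur. Hence $\Delta$ contains at most two components of $U_{j+n_0}$.

If instead $|\varphi_j(\Delta)|>\varepsilon_0$, then $1/\Pi(\Delta)\le C|\Delta|$ by (3.15), and $\Delta$ contains at most $2^{n_0}$ components of $U_{j+n_0}$. Altogether,
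$$Z_{j+n_0}\le\tfrac12Z_j+C.$$
For small $s$ we have $2^{-k/n_0}\le v_*$, so $Z_j\le C$ for $k\le j\le2k$. By (3.15), there is a constant $\varepsilon_1>0$ such that, for these $j$, the components with $|\varphi_j(\Delta)|<\varepsilon_1$ have total measure at most $1/2$.

*Step 3: long images cross the zero of $S$.* Choose $\Gamma=[\varphi^\circ-\varepsilon_2,\varphi^\circ+\varepsilon_2]\subset(0,\pi/2)$ so that $\lambda^{1/2}(l-2\varepsilon_2)\ge\lambda^{1/4}l$ for all $l\ge\varepsilon_1$.

Suppose that an interval in $U_i$ has a $\varphi_i$-image of length $l\ge\varepsilon_1$ that does not contain $\Gamma$. Deleting $\varphi_i^{-1}(\Gamma)$ leaves a single interval. This interval lies in $U_{i+1}$, because $S\ge\varepsilon_2$ outside $\Gamma$. By (3.14), its $\varphi_{i+1}$-image has length at least $\lambda^{1/4}l$. Lengths cannot exceed $\pi/2$, so this can be repeated only a bounded number of times.

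Hence there is a constant $n_1$ with the following property. If $j\le2k-n_1$ and $\Delta$ is a component of $U_j$ with $|\varphi_j(\Delta)|\ge\varepsilon_1$, then for some $j\le i<j+n_1$ an interval $\Delta'\subset\Delta\cap U_i$ satisfies $\varphi_i(\Delta')=\Gamma$.

On $\Delta'$, the multiplier $m$ of step $i$ takes values below $-c$ and above $c$. Lemma 3.7 and (3.15) give $|\dot m|\le C\Pi_i\le C/|\Delta|$ there. So $|m|\le\sqrt s$ on a subset of measure at least $c\sqrt s\,|\Delta|$. On that subset, (3.7) gives $\xi_{i+1}\le C\sqrt s$ and $\tau=i+1$.

*Step 4: summation.* Apply Steps 2 and 3 for $j=k,k+n_1,\dots$ up to $2k-n_1$. The resulting events are disjoint, since they concern different values of $\tau$. Averaging over $\omega_1,\dots,\omega_{2k}$ gives
$$\mathbb P(\tau\le2k,\ \xi_\tau\le C\sqrt s)\ge c\sqrt s\,\lfloor k/n_1\rfloor\big(\mathbb P(\tau>2k)-\tfrac12\big).$$
If $\mathbb P(\tau\le2k)\le1/4$, the left side is at least $ck\sqrt s$, and $D_\tau\ge cR_0^2$ on that event by (3.6). If $\mathbb P(\tau\le2k)>1/4$, use $D_\tau\ge c\delta^2R_0^2$ and $\delta^2\ge k\sqrt s$. Both conclusions follow in either case. ∎

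We can now improve the second bound in (3.2).

**Theorem 3.9.** *Let Assumptions 3.1 and 3.5 hold with $0<\rho<1$, $\alpha_n=0$, $s_n=s$ and $s^K\le\varsigma_n\le s^{1/K}$, where $K\ge1$ is arbitrary. If $s\le s_0(\rho,K)$, then for every starting point*
$$\mathbb E\sum_{n\ge1}E(t_n)^2\le\frac{C(\rho)}{\sqrt s}\operatorname{dist}(t_1,\Omega)^2.$$

*Proof.* Divide the iteration into consecutive segments. A segment that starts at a non-idle point is a single step, and (3.6) gives $D_n\ge c\sqrt s\,E(t_n)^2$.

A segment that starts at an idle point consists of the steps $0,\dots,\min\{\tau,2k\}$ of Lemma 3.8. On it, $\sum E(t_j)^2\le16(2k+1)R_0^2$ by (3.13), while $\sum D_j$ has conditional expectation at least $ck\sqrt s\,R_0^2$.

The segments start at stopping times, so these estimates can be summed. We obtain $\mathbb E\sum D_n\ge c\sqrt s\,\mathbb E\sum E(t_n)^2$. The first bound in (3.2) finishes the proof. ∎

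**Theorem 3.10.** *Let Assumptions 3.1 and 3.5 hold with $0<\rho<1$. Suppose that, for all large $n$,*
$$\alpha_n=n^{-a},\qquad s_n=s_*n^{-b},\qquad\varsigma_n=n^{-\gamma},$$
*where $0<a\le1$, $0<b<2a$, and $s_*,\gamma>0$ are arbitrary. Then, for every starting point, $t_n\to z=P_\Omega f(z)$ almost surely.*

*Proof.* Fix $\varepsilon>0$ and $K=1+\gamma/b$. For large $n$, take $s=s_n$ as the reference step and put $N=2k\lceil s^{-1/2}\rceil$. Since $b<2a\le2$, the quantities $N/n$, $\alpha_n/\sqrt s$ and $N\alpha_n$ are bounded by a negative power of $n$, whereas $\delta\asymp\ln^{-6}n$. So (3.5) holds on $[n,n+N]$ whenever $R\ge\varepsilon/8$.

Apply Lemma 3.8 to consecutive blocks of $2k$ steps. The probability that every $t_j$ with $n\le j\le n+N$ is idle and has $R_j\ge\varepsilon/4$ is at most
$$(1-ck\sqrt s)^{\lceil s^{-1/2}\rceil}\le e^{-ck}.$$
This is summable in $n$. By the Borel–Cantelli lemma, almost surely, for every large $n$ there is a first $i\in[n,n+N]$ at which $t_i$ is not idle or $R_i<\varepsilon/4$.

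Suppose that $E(t_n)\ge\varepsilon$. If $t_n$ is idle, then $R_n\ge\varepsilon/2$. So if $i=n$ or $R_i\ge\varepsilon/4$, the point $t_i$ is not idle and $E(t_i)\ge\varepsilon/4$. Then $D_i\ge c\delta^2\varepsilon^2$ by (3.6). In the remaining case, Lemma 3.6(i) gives
$$\frac\varepsilon4\le\sum_{j=n}^{i-1}\|x_{j+1}-x_j\|\le MN\alpha_n+\frac C\varepsilon\sum_{j=n}^{i-1}D_j.$$

In all cases $\sum_{j=n}^iD_j\ge c\delta^2\varepsilon^2$, while $\sum_{j=n}^i\alpha_j$ is bounded by a negative power of $n$. Thus (3.3) holds with $n'=i+1$. Let $\varepsilon$ run through $1,1/2,1/3,\dots$ and apply Lemma 3.3. ∎

## 4. APPLICATIONS

### 4.1. Split feasibility problems and general inclusions

Taking $F_2$ to be a normal cone, Theorems 3.9 and 3.10 cover split feasibility problems with an affine constraint and an arbitrary closed convex target set.

They also apply to every SVIP after Pierra's product space reformulation [12]. In $\mathcal H_1\times\mathcal H_1$, let $V$ be the diagonal. Use the linear operator $I\times B$, the second monotone operator $F_1\times F_2$, and the contraction $(t,t')\mapsto\big(f(\frac{t+t'}2),f(\frac{t+t'}2)\big)$. This contraction maps into $V$, and the solution set is $\{(t,t):t\in\Omega\}$.

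**Corollary 4.1.** *For every SVIP satisfying (B1), Algorithm 1 applied to this reformulation, with the parameters of Theorem 3.10, converges strongly almost surely to $(z,z)$, where $z=P_\Omega f(z)$.*

### 4.2. Relaxed steepest descent

Let $\Psi$ be a quadratic function whose Hessian $Q$ has spectrum in $[L_0,L_1]\cup\{L_2\}$, where $0<L_0\le L_1<L_2$. With $g_n=\nabla\Psi(w_n)$, consider
$$w_{n+1}=w_n-\rho_n\frac{\|g_n\|^2}{\langle Qg_n,g_n\rangle}\,g_n.\tag{4.1}$$
The classical estimate halves $\Psi-\min\Psi$ in $O(L_2/L_0)$ steps.

**Corollary 4.2.** *Let $0<\rho<1$ and $K\ge1$, and let $L_1/L_2$ be sufficiently small in terms of $\rho$ and $K$. Take $\rho_n$ as in (B4), with $(L_1/L_2)^K\le\varsigma_n\le(L_1/L_2)^{1/K}$. Then, from every starting point, (4.1) halves $\mathbb E[\Psi(w_n)-\min\Psi]$ at least once every $\lceil C(\rho)\sqrt{L_1L_2}/L_0\rceil$ steps.*

*Proof.* Scale so that $L_2=1$, and choose $s\in[L_1,2L_1]$ with $s(1-s)=L_1$. Let $V$ be the spectral subspace of $[L_0,L_1]$. Define $0\le A\le I$ by $sA(I-sA)=Q$ on $V$ and $A=0$ on $V^\perp$. Take $F_1=N_V$, $B=A^{1/2}$ and $F_2=N_{\{0\}}$.

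Then $h=(I-sA)x$, $d=Qt$ and $\theta=\langle Qt,t\rangle/\|Qt\|^2$. So Algorithm 1 is (4.1) in the variable $t=Q^{1/2}(w-w^*)$, where $w^*$ minimizes $\Psi$, and $\|t\|^2=2(\Psi(w)-\min\Psi)$.

We have $E(t)^2\ge(L_0/s)\|t\|^2$, and $\|t_n\|$ is nonincreasing. Theorem 3.9, with $2K$ in place of $K$, gives
$$N\,\mathbb E\|t_{N+1}\|^2\le C\sqrt s\,\|t_1\|^2/L_0.$$
Apply this conditionally to successive blocks of $N$ steps. ∎

When $L_1/L_0$ is bounded, the number of steps is of the order of the square root of the condition number.

## 5. EXAMPLES AND LOWER BOUNDS

We first show that over-relaxation pays the full factor $1/s$.

**Theorem 5.1.** *In the setting of Theorem 3.9, take $1<\rho<2$ instead. If $R_1>0$ and $\sqrt s\,R_1\le\|y_1\|\le R_1$, then*
$$E(t_n)\ge(1-Cs)^{n-1}R_1$$
*for every $n$ and every outcome.*

*Proof.* Here (3.7) reads $\xi_+=(1+O(\delta))((\rho-1)\xi+\rho/\xi)$. For small $s$, the range
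$$\min\{1,\sqrt{\rho(\rho-1)}\}\le\xi\le1/\sqrt s$$
is therefore invariant. In this range $\Theta\le C$, and Lemma 3.6(i) gives $R_+\ge(1-Cs)R$. ∎

The remaining results use two problems. In both, $t=(x,y)$ with $x\in\mathbb R$, $B(x,y)=\beta x$ with $0<\beta\le1$, $F_2=N_{\{0\}}$ and $\Omega=\{0\}$.

- **The planar problem** has $y\in\mathbb R$ and $F_1=N_V$ with $V=\mathbb R\times\{0\}$. Put $\nu=1$.
- **The rotation problem** has $y\in\mathbb C$ and $F_1(x,y)=(0,\mathrm iy/\zeta)$. Put $\nu=(1+\mathrm i)/2$.

With $q_n=\beta^2s_n(1-\beta^2s_n)$, direct substitution in (1.2) gives
$$d_n=(q_nx_n,\nu y_n),\qquad\theta_n=\frac{|\nu y_n|^2+q_nx_n^2}{|\nu y_n|^2+q_n^2x_n^2}\in[1,1/q_n]\quad(t_n\neq0).\tag{5.1}$$

On the planar problem with $\beta=1$, Theorem 5.1 shows that the order $1/s$ in (3.2) is attained for $1<\rho<2$. The next result shows that the order in Theorem 3.9 is attained too. Its proof uses the classical partial fraction argument for maps preserving Cauchy laws; see [11].

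**Theorem 5.2.** *Consider the planar problem with $\beta=1$ and the parameters of Theorem 3.9. For all sufficiently small $s$, there is $t_1\ne0$ such that*
$$\mathbb E\sum_{n\ge1}E(t_n)^2\ge\frac{c(\rho)}{\sqrt s}\|t_1\|^2.$$

*Proof.* Fix the values of all $\rho_n$. Put $q=s(1-s)$ and $w_n=y_n/(\sqrt q\,x_n)$. By (5.1),
$$\theta_n=\frac{w_n^2+1}{w_n^2+q},\qquad x_{n+1}=(1-\rho_nq\theta_n)x_n,\qquad w_{n+1}=\Phi_n(w_n),$$
where
$$\Phi_n(w)=a_nw-\frac{b_nw}{w^2+a_nq},\qquad a_n=\frac{1-\rho_n}{1-\rho_nq},\qquad b_n=a_n^2q+\frac{\rho_n-q}{1-\rho_nq}.$$
Here $c\le a_n\le1$ and $c\le b_n\le2$.

The map $\Phi_n$ is increasing on each of the two half-lines $|w|\ge\sqrt{a_nq}$, and $\Phi_n(\sqrt{a_nq})\le-c/\sqrt q$. On the middle interval $|w|\le\frac12\sqrt{a_nq}$, we have $\Phi_n'\le-c/q$. So, for $Y=c_0/\sqrt q$ with a small constant $c_0$, every $X\in[-Y,Y]$ has exactly three preimages $X_1,X_2,X_3$, one in each of these intervals.

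Since $|\Phi_n(w)|\le\max\{|w|,2/|w|\}$, there is a constant $H\ge1$ such that $\Phi_n$ maps
$$W=\{w:H\sqrt q\le|w|\le Y\}$$
into $[-Y,Y]$.

Put $\pi_u(w)=u/(w^2+u^2)$. Choose a constant $u_0\in(0,1]$ with $u_0\le2\sqrt{a_nb_n}$ for all $n$. For $u\ge u_0$ we have $\Phi_n(\mathrm iu)=\mathrm iu'$, where $u'\ge a_nu+b_n/u\ge u_0$. Partial fractions give
$$\frac1{X-\Phi_n(w)}=\sum_{l=1}^3\frac1{\Phi_n'(X_l)(X_l-w)}.$$
Taking imaginary parts at $w=\mathrm iu$, we obtain
$$\pi_{u'}(X)=\sum_{l=1}^3\frac{\pi_u(X_l)}{\Phi_n'(X_l)}.$$
The middle preimage contributes a term of modulus at most $Cq$. Hence the image under $\Phi_n$ of the measure $\mathbf 1_W\pi_u\,dw$ has density at most
$$\pi_{u'}+Cq\,\mathbf 1_{[-Y,Y]}\le\pi_{u'}+C\sqrt q\,\pi_Y.$$

Take $x_1=1$ and $w_1$ uniform on $[1,2]$. Its density is at most $5\pi_1$. By induction, on the event $w_1,\dots,w_{n-1}\in W$, the density of $w_n$ is bounded by a positive combination of kernels $\pi_u$ with $u\ge u_0$ and total weight $5(1+C\sqrt q)^{n-1}$. For $n\le1/\sqrt q$, this density is at most $C$.

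For such $n$, the probability of leaving $W$ for the first time at step $n$ is thus at most $C\sqrt q$. Since $\theta_n\le1+w_n^{-2}$, we also have
$$\mathbb E\big[q\theta_n\mathbf 1_{\{w_1,\dots,w_n\in W\}}\big]\le C\sqrt q.$$
Let $N=\lfloor c_1/\sqrt q\rfloor$ with a small constant $c_1$. With probability at least $1/2$ we have $\sum_{n\le N}q\theta_n\le1/2$, and then $E(t_n)\ge x_n\ge1/2$ for all $n\le N$. Finally, $\|t_1\|^2\le2$. Averaging over the $\rho_n$ and using Fubini's theorem gives the required starting point. ∎

**Remark 5.3.** The perturbation cannot be omitted from Theorem 3.9. If $\rho_n\equiv\rho$ and $q$ is small, choose $w_1$ so that $\theta_1=2/(\rho(1+q))$. Then $w_{n+1}=-w_n$, and $\|t_n\|$ shrinks only by the factor $(1-q)/(1+q)$ at each step.

Finally, we show that the thresholds in Theorems 3.4 and 3.10 are exact.

**Theorem 5.4.** *Let $e_n=0$, let $\alpha_n,s_n\in(0,\frac12]$ be nonincreasing, and let $\rho_->0$. In each case below there are $\beta>0$, a constant mapping $f$ and a nonempty open set of starting points for which $\operatorname{dist}(t_n,\Omega)\ge1/2$ for all $n$. This holds for every choice of $\rho_n\in[\rho_-,2]$ satisfying the stated conditions.*

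(i) *The rotation problem, if $\sup s_n/\alpha_n<\infty$.*

(ii) *The planar problem, if $\sup s_n/\alpha_n<\infty$ and $\rho_->1$.*

(iii) *The planar problem, if $\sup s_n/\alpha_n^2<\infty$ and $\alpha_n+\rho_n\le1$.*

*Proof.* Take $f\equiv(1,f_2)$. By (5.1),
$$x_{n+1}=\alpha_n+(1-\alpha_n-\rho_n\theta_nq_n)x_n,\qquad y_{n+1}=\alpha_nf_2+(1-\alpha_n-\rho_n\theta_n\nu)y_n.$$
Start with $x_1\in(\frac12,1)$. The interval $[\frac12,1]$ is invariant for $x_n$ as long as
$$2\theta_nq_n\le\alpha_n.\tag{5.2}$$
We prove (5.2) by a simultaneous induction.

In cases (i) and (ii), take $f_2=0$. The multiplier of $y_n$ has modulus at least some $c_0\in(0,1)$, and at least $1$ when $\rho_n\theta_n\ge3$. In case (i), this holds because its squared modulus is
$$\tfrac12\big((1-\alpha_n)^2+(1-\alpha_n-\rho_n\theta_n)^2\big).$$
In case (ii), it holds because $\rho_n\theta_n\ge\rho_->1$.

Put $\varepsilon=\rho_-/24$, and choose $\beta$ so small that
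$$q_n\le\varepsilon,\qquad2q_n\big(1+1/(c_0^2\varepsilon)\big)\le\alpha_n.$$
The inequality $|\nu y_n|^2\ge c_0^2\varepsilon q_n$ then implies (5.2). It also propagates. If $|\nu y_n|^2\le\varepsilon q_n$, then $\theta_n\ge1/(8\varepsilon)=3/\rho_-$, so $|y_{n+1}|\ge|y_n|$. Otherwise $|\nu y_{n+1}|^2\ge c_0^2\varepsilon q_n$. Since $q_n$ is nonincreasing, it suffices to start with $|\nu y_1|^2>c_0^2\varepsilon q_1$.

In case (iii), take $f_2=1$ and choose $\beta$ so that $q_n\le\alpha_n^2/4$. If $y_n\ge\alpha_n/2$, then $\theta_n\le1+q_n/y_n^2\le2$, so (5.2) holds. Moreover
$$y_{n+1}\ge\alpha_n+(1-\alpha_n-\rho_n)y_n-q_n/y_n\ge\alpha_n/2\ge\alpha_{n+1}/2.$$
It suffices to start with $y_1>\alpha_1/2$. ∎

For power schedules started at a sufficiently large index, cases (i) and (ii) cover every $b\ge a$. When $\rho<1$, case (iii) covers every $b\ge2a$.

## 6. CONCLUSION

For the iteration (1.3) underlying Algorithms 3 and 5 of [15], the positive lower bound on the step lengths can be replaced by $\alpha_n=o(s_n)$. Among power schedules, this is the limit for general problems. Under an affine constraint satisfying (B3), randomly perturbed under-relaxation moves the limit exactly to $\alpha_n=o(\sqrt{s_n})$. It also reduces the worst-case cost of a small constant step from order $s^{-1}$ to order $s^{-1/2}$. Over-relaxation achieves neither improvement.

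The square-root results are proved without inertial or conjugate gradient-like terms. We have not settled the case $\rho=1$ for affine constraints, or whether the unperturbed iteration obeys the same law from almost every starting point.
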